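# A short proof of the global attraction property of greedy primal-dual trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract** Stolyar (Queueing Systems 54 (2006) 203–220) studied the greedy primal-dual (GPD) dynamic system for maximizing a concave function over a compact convex set subject to finitely many convex constraints, all functions being continuously differentiable. He proved that, if the constraints can be satisfied strictly, the primal variables approach the optimal set and the dual variables converge to an optimal dual solution. He also proved that the attraction to the saddle set is uniform over compact sets of initial states. We give a short, self-contained proof of the whole theorem under the same assumptions. It rests on one differential inequality, which is used twice, and it yields convergence and uniformity together.

**Keywords** Queueing networks · Convex optimization · Non-linear constraints · Greedy primal-dual algorithm · Lyapunov function

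**AMS Subject Classifications:** 90B15 · 90C25 · 34A60

## 1 Introduction

This paper revisits the main theorem of Stolyar [9]. The greedy primal-dual (GPD) algorithm was proposed in [8] for maximizing the utility of a queueing network while keeping its queues stable, and was extended in [9] to handle convex constraints on average rates. Its fluid limits, the GPD-trajectories, are associated with the problem

$$\max_{v\in V} H(v)\quad\text{subject to}\quad G_j(v)\le 0,\quad j=1,\dots,J. \tag{1}$$

Here $V$ is compact and convex, $H$ is concave, the $G_j$ are convex, and all the functions are continuously differentiable. Theorem 1 of [9] states that, when some point of $V$ satisfies all the constraints strictly, GPD-trajectories are attracted to the optimal primal-dual pairs, uniformly over compact sets of initial states. Neither strict concavity nor uniqueness of solutions is assumed.

The proof of convergence in [9] takes eight lemmas. It describes the optimal multipliers through normal cones, shows that certain gradients are constant on certain sets, and splits a bound on the derivative of a Lyapunov function into four terms that are examined separately. It then returns to a second function to establish primal optimality. Several of these steps, and the separate proof of uniformity, are given by reference to [8]. We are not aware of another proof of the theorem.

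Our proof has three steps.

- The greedy rule gives a differential inequality, valid for every non-negative test multiplier $y$, in which the *dual objective* appears as a dissipation term.
- We add up this inequality over finitely many optimal multipliers. This shows that the dual variables converge, with a time bound common to all trajectories that start in a given compact set.
- We integrate the same inequality for an arbitrary $y\ge0$. This shows at once that primal limit points are feasible and optimal.

We use no result of [8, 9] and no optimality conditions. We also need neither strong duality, nor an invariance principle, nor compactness of the set of trajectories.

Several ingredients come from earlier work. Up to sign and an explicit additive term, our function $E_y$ is Stolyar's function $F^*$ when $y$ is optimal, and his function $F$ when $y=0$; see (37) and (31) in [9]. The first two assertions of Lemma 2 are also his. The squared distance to an optimal multiplier has been a Lyapunov term since [1]. Bounding the maximum of a concave function by the maximum of its linearization is the basic estimate of the Frank–Wolfe method [2], whose continuous-time form is treated in [4].

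Related inequalities are known in discrete time. Wei and Neely [10] analyze a GPD-type algorithm with linear constraints. Lan, Romeijn and Zhou [7] analyze a conditional gradient method with extrapolated non-linear constraints, and their Proposition 2.3 is a close relative of our Lemma 3, with an arbitrary test multiplier. Both papers assume Lipschitz gradients and, in the convex case, bound objective error and constraint violation. Finally, finite covers and lower bounds on a gap function are familiar tools in the quantitative theory of Fejér monotone sequences and flows [3, 5, 6]. The contribution here is the reduction of Stolyar's theorem to these elementary tools, carried out in Lemmas 4 and 5.

Section 2 fixes notation. Section 3 defines the dynamic system and states the theorem, and Section 4 proves it.

## 2 Basic notation

We write $R^J_+$ for the non-negative orthant of $R^J$, $x\cdot y$ for the scalar product, and $\|x\|$ for the Euclidean norm. The distance from a point $x$ to a set $A$ is $\rho(x,A)$, and $x(t)\to A$ stands for $\rho(x(t),A)\to0$. For real $\xi$, we set $[\xi]^+_\eta=\xi$ when $\eta>0$, and $[\xi]^+_0=\max\{\xi,0\}$. Absolute continuity on $[0,\infty)$ is understood on each bounded interval, and "a.e." refers to Lebesgue measure.

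## 3 Greedy primal-dual dynamic system

### 3.1 Optimization problem

Let $V\subset\tilde V\subseteq R^N$, with $V$ compact and convex and $\tilde V$ open and convex. Let $H,G_1,\dots,G_J$ be continuously differentiable on $\tilde V$, with $H$ concave and each $G_j$ convex. Put $G=(G_1,\dots,G_J)$. We assume the non-degeneracy (Slater) condition

$$\text{there is } v^\circ\in V \text{ with } G_j(v^\circ)<0 \text{ for all } j. \tag{2}$$

The Lagrangian and the dual objective of problem (1) are

$$L(v,y)\doteq H(v)-y\cdot G(v),\qquad D(y)\doteq\max_{v\in V}L(v,y),\qquad y\in R^J_+ .$$

For each $y\in R^J_+$, the function $L(\cdot,y)$ is concave on $\tilde V$; its gradient is written $\nabla L(\cdot,y)$. Let $V^*$ be the set of optimal solutions of (1). Let $D^*$ be the infimum of $D$ over $R^J_+$, and let $Q^*$ be the set on which it is attained.

### 3.2 Dynamic system definition

As in [9], a *GPD-trajectory* is a pair $(x,q)$ of absolutely continuous functions $x:[0,\infty)\to\tilde V$ and $q:[0,\infty)\to R^J_+$ such that, for a.e. $t$,

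$$x'(t)=v(t)-x(t),\qquad v(t)\in\arg\max_{w\in V}\ \nabla L(x(t),q(t))\cdot w, \tag{3}$$

$$q_j'(t)=[b_j(t)]^+_{q_j(t)},\qquad j=1,\dots,J, \tag{4}$$

where

$$b_j(t)\doteq G_j(x(t))+\nabla G_j(x(t))\cdot(v(t)-x(t)).$$

The initial point $x(0)$ may lie outside $V$.

### 3.3 Global attraction property

**Theorem 1** (Stolyar [9, Theorem 1])**.** *In the setting of Section 3.1, including condition (2), the following statements hold.*

*(i) Along every GPD-trajectory, $x(t)\to V^*$ as $t\to\infty$, and $q(t)$ converges to a point $q^*\in Q^*$.*

*(ii) For any compact sets $V^\square\subset\tilde V$ and $Q^\square\subset R^J_+$, the convergence $(x(t),q(t))\to V^*\times Q^*$ is uniform over all GPD-trajectories with $(x(0),q(0))\in V^\square\times Q^\square$.*

The proof also shows that, in (ii), $q(t)$ converges uniformly to its own trajectory-dependent limit $q^*$.

## 4 Proof of Theorem 1

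Fix non-empty compact sets $V^\square$ and $Q^\square$ as in (ii). Throughout this section, "trajectory" means a GPD-trajectory starting in $V^\square\times Q^\square$, and "uniformly" means uniformly over these trajectories. No constant depends on the trajectory. Since the two sets may be single points, both parts of the theorem are covered.

Section 4.1 records two elementary bounds, and Section 4.2 derives the key inequality. Sections 4.3 and 4.4 apply it to the dual and to the primal variables.

### 4.1 Basic properties

**Lemma 1.** *The set $Q^*$ is non-empty and compact. For every open set $U\supset Q^*$ there is $\eta>0$ such that $D\ge D^*+\eta$ on $R^J_+\setminus U$.*

**Proof:** The function $D$ is Lipschitz, with constant $\max_V\|G\|$. By (2),

$$D(y)\ge H(v^\circ)+\sum_j y_j|G_j(v^\circ)|\to\infty\quad\text{as }\|y\|\to\infty .$$

Thus $D$ has compact sublevel sets and attains a minimum on every non-empty closed subset of $R^J_+$. Apply this to $R^J_+$ and to $R^J_+\setminus U$. □

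Let $K$ be the convex hull of $V\cup V^\square$. It is a compact subset of $\tilde V$.

**Lemma 2.** *There is a constant $C\ge0$ such that, for every trajectory and all $t\ge0$,*

$$x(t)\in K,\qquad \rho(x(t),V)\le Ce^{-t},\qquad L(x(t),y)\le D^*+Ce^{-t}\ \text{ for all } y\in Q^*.$$

**Proof:** Solving the linear equation in (3) gives, for $t>0$,

$$x(t)=e^{-t}x(0)+(1-e^{-t})w(t),\qquad w(t)\doteq\frac1{e^t-1}\int_0^t e^sv(s)\,ds .$$

As an average of points of $V$, the point $w(t)$ lies in $V$. For $t=0$, take any $w(0)\in V$. Hence $x(t)\in K$ and $\|x(t)-w(t)\|\le d\,e^{-t}$, where $d$ is the diameter of $K$.

Let $\Lambda$ be the maximum of $\|\nabla L\|$ on $K\times Q^*$. For $y\in Q^*$,

$$L(x(t),y)\le L(w(t),y)+\Lambda d\,e^{-t}\le D^*+\Lambda d\,e^{-t}.$$

Take $C=d\max\{1,\Lambda\}$. □

### 4.2 The key inequality

For a trajectory and any $y\in R^J_+$, define the absolutely continuous functions

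$$R_y(t)\doteq\tfrac12\|q(t)-y\|^2,\qquad E_y(t)\doteq R_y(t)+D^*+Ce^{-t}-L(x(t),y).$$

**Lemma 3.** *For every $y\in R^J_+$ and a.e. $t$,*

$$E_y'(t)\le-\big[E_y(t)-R_y(t)\big]-\big[D(q(t))-D^*\big]. \tag{5}$$

**Proof:** Fix a time at which (3) and (4) hold, and omit it from the notation. For $z\in R^J_+$, let

$$\ell(z)\doteq L(x,z)+\nabla L(x,z)\cdot(v-x).$$

This is an affine function of $z$ with gradient $-b$, where $b=(b_1,\dots,b_J)$.

If $q_j>0$, then $q_j'=b_j$. If $q_j=0$, then $q_j'\ge b_j$ and $q_j-y_j\le0$. Therefore

$$R_y'=(q-y)\cdot q'\le(q-y)\cdot b=\ell(y)-\ell(q).$$

By the chain rule, $\ell(y)=L(x,y)+\frac{d}{dt}L(x,y)$. By the choice of $v$ in (3) and the concavity of $L(\cdot,q)$,

$$\ell(q)=\max_{w\in V}\big[L(x,q)+\nabla L(x,q)\cdot(w-x)\big]\ge\max_{w\in V}L(w,q)=D(q).$$

Together these give

$$E_y'=R_y'-\frac{d}{dt}L(x,y)-Ce^{-t}\le L(x,y)-D(q)-Ce^{-t},$$

and the last expression is the right side of (5). □

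The second bracket in (5) is always non-negative. When $y\in Q^*$, so is the first, by Lemma 2. Also, by compactness, there is $M>0$ with $E_y(0)\le M$ for all trajectories and all $y\in Q^*$. Consequently,

$$\text{for } y\in Q^*,\quad E_y\text{ is non-increasing and } 0\le R_y\le E_y\le M. \tag{6}$$

In particular, $q$ is uniformly bounded.

### 4.3 Convergence of the dual variables

**Lemma 4.** *Along every trajectory, $q(t)$ converges to a point $q^*\in Q^*$, and $\|q(t)-q^*\|\to0$ uniformly.*

**Proof:** Fix $\epsilon>0$. Cover $Q^*$ by open balls of radius $\epsilon$ with centers $y^1,\dots,y^m\in Q^*$. Let $U$ be their union, and take $\eta$ from Lemma 1. Set

$$\delta=\min\{\eta,\epsilon^2/2\},\qquad T=mM/\delta .$$

We claim that each trajectory satisfies $E_{y^i}(T)\le\epsilon^2$ for some $i$.

Suppose not. Then, by (6), $E_{y^i}>\epsilon^2$ on $[0,T]$ for all $i$. For a.e. $t\in[0,T]$, inequality (5) gives the following alternatives.

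- If $q(t)\notin U$, then $E_{y^i}'(t)\le-\eta$ for every $i$.
- If $q(t)$ lies in the $i$-th ball, then $R_{y^i}(t)<\epsilon^2/2$, and so $E_{y^i}'(t)\le-\epsilon^2/2$.

All the functions $E_{y^i}$ are non-increasing, so in both cases their sum has derivative at most $-\delta$. Hence

$$0<\sum_i E_{y^i}(T)\le mM-\delta T=0 .$$

This contradiction proves the claim.

By (6), for the index $i$ given by the claim,

$$\|q(t)-y^i\|\le\sqrt2\,\epsilon\quad\text{for all } t\ge T .$$

Since $\epsilon$ is arbitrary, $q(t)$ satisfies the Cauchy criterion, and its limit $q^*$ lies in the closed set $Q^*$. Moreover, $\|q(t)-q^*\|\le2\sqrt2\,\epsilon$ for $t\ge T$, and $T$ does not depend on the trajectory. □

### 4.4 Convergence of the primal variables

**Lemma 5.** *We have $x(t)\to V^*$ uniformly.*

**Proof:** Fix any $y\in R^J_+$, not necessarily optimal. Dropping the second bracket in (5) gives $(e^tE_y)'\le e^tR_y$ a.e. We integrate over $[t/2,t]$ and use $R_y\ge0$ to get

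$$E_y(t)\le e^{-t/2}E_y(t/2)+\max_{t/2\le s\le t}R_y(s).$$

Since $D^*-L(x(t),y)\le E_y(t)-R_y(t)$, it follows that

$$D^*-L(x(t),y)\le e^{-t/2}E_y(t/2)+\max_{t/2\le s\le t}\big[R_y(s)-R_y(t)\big]. \tag{7}$$

The right side of (7) tends to $0$ uniformly. Indeed, $x$ and $q$ are uniformly bounded, with $x(t)\in K$, so $E_y$ is uniformly bounded. Also, $R_y(s)-R_y(t)$ is at most a constant times $\|q(s)-q(t)\|$, which tends to $0$ uniformly by Lemma 4.

Now suppose that the lemma fails. Then there are $\epsilon>0$, trajectories $(x^k,q^k)$ and times $t_k\to\infty$ with $\rho(x^k(t_k),V^*)\ge\epsilon$. By Lemma 2, after passing to a subsequence, $x^k(t_k)\to\bar x$ for some $\bar x\in V$. Passing to the limit in (7), for each fixed $y$, we obtain

$$H(\bar x)-y\cdot G(\bar x)\ge D^*\quad\text{for all } y\in R^J_+ .$$

Letting $y_j\to\infty$ with the other coordinates equal to $0$ shows that $G_j(\bar x)\le0$, for each $j$. Taking $y=0$ shows that $H(\bar x)\ge D^*$.

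On the other hand, every $w$ feasible for (1) satisfies $H(w)\le L(w,y)\le D^*$ for $y\in Q^*$. Thus $\bar x\in V^*$, which contradicts $\rho(\bar x,V^*)\ge\epsilon$. □

Lemmas 4 and 5 give both statements of Theorem 1, and the proof is complete.

**Remark.** The argument makes little use of differentiability. Suppose that $H$ is only concave and the $G_j$ only convex on $\tilde V$. Replace the gradients at $x(t)$ by an arbitrary supergradient $\xi_0(t)$ of $H$ and arbitrary subgradients $\xi_j(t)$ of the $G_j$, using the same ones in (3) and (4). Then Theorem 1 holds for the resulting trajectories, with the same proof.

Only the Lipschitz bound in Lemma 2 and the chain rule in Lemma 3 need comment. The first holds because a finite convex function on $\tilde V$ is Lipschitz on $K$. For the second, the function $s\mapsto G_j(x(s))-\xi_j(t)\cdot x(s)$ is minimized at $s=t$. Hence $\frac{d}{dt}G_j(x(t))=\xi_j(t)\cdot x'(t)$ at every $t>0$ where both time derivatives exist, which is almost everywhere. The same reasoning applies to $-H$. We make no claim about the existence of trajectories in this non-smooth setting.

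## References

1. K.J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming* (Stanford University Press, 1958).
2. M. Frank and P. Wolfe, An algorithm for quadratic programming. Naval Research Logistics Quarterly 3 (1956) 95–110.
3. A. Freund and N. Pischke, Effective rates for continuous-time quasi-Fejér monotone dynamical systems. arXiv:2603.23708 (2026).
4. M. Jaćimović and A. Geary, A continuous conditional gradient method. Yugoslav Journal of Operations Research 9 (1999) 169–182.
5. U. Kohlenbach, L. Leuştean, and A. Nicolae, Quantitative results on Fejér monotone sequences. arXiv:1412.5563 (2014).
6. U. Kohlenbach, G. López-Acedo, and A. Nicolae, Moduli of regularity and rates of convergence for Fejér monotone sequences. arXiv:1711.02130 (2017).
7. G. Lan, H.E. Romeijn, and Z. Zhou, Conditional gradient methods for convex optimization with general affine and nonlinear constraints. arXiv:2007.00153 (2020).
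8. A.L. Stolyar, Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm. Queueing Systems 50 (2005) 401–457.
9. A.L. Stolyar, Greedy primal-dual algorithm for dynamic resource allocation in complex networks. Queueing Systems 54 (2006) 203–220.
10. X. Wei and M.J. Neely, Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives. arXiv:1806.00709 (2018).
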